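# A short proof of differentiability in bilevel parameter learning for higher-order total variation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bilevel problem of learning the two weights of a smoothed second-order total variation denoising model. De los Reyes, Schönlieb and Valkonen derived the Fréchet differentiability of the TGV² solution operator from $W^{1,p}$ estimates for elliptic systems. We obtain it from one monotonicity inequality and one application of dominated convergence. The same proof covers ICTV, and the first-order optimality system follows directly. For the Huber function without further smoothing, whose gradient has a kink, we characterise the parameters at which differentiability holds and give an example in which it fails.

## 1. Introduction

In this paper we give an elementary proof of the differentiability theorem behind bilevel parameter learning for higher-order total variation denoising.

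A variational denoising model reconstructs an image from noisy data $f$ by minimising a fidelity term plus a weighted regulariser. Second-order total generalised variation (TGV²) [2] and infimal-convolution total variation (ICTV) [4] each have two weights $\alpha=(\alpha_1,\alpha_2)$. In the bilevel approach [7, 11], these are chosen by solving
$$
\min_{\alpha\ge 0}\ F(S(\alpha)),\tag{1.1}
$$
where $S(\alpha)$ solves the denoising problem and $F$ compares it with a clean image. Optimality conditions and gradient methods for (1.1) require the derivative of $S$.

Let us review how this derivative has been obtained. De los Reyes and Schönlieb [7] proved Gâteaux differentiability for smoothed total variation models. De los Reyes, Schönlieb and Valkonen [8, Theorem 3.1] established Fréchet differentiability for TGV² and deduced an optimality system [8, Theorem 3.2]. They expand the nonlinearity along the true increment $S(\alpha+\theta)-S(\alpha)$. Controlling the remainder requires integrability above $L^2$, which they take from Gröger's regularity theory [10]. They also note that their argument is difficult to extend to ICTV [8, Remark 3.1]. The same technique is applied to spatially dependent weights in [6]. Total variation without smoothing is studied in [9].

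Abstract sensitivity theory offers other routes. Christof and Wachsmuth [5] work with weak limits of difference quotients. The work closest to ours is Wachsmuth's theorem on strongly monotone generalised equations [12, Theorem 12]. He solves the linearised problem first, constructs an approximate solution from it by means of a resolvent, and estimates the residual. We use the same order of argument and claim no novelty for it. His conclusion is directional differentiability. To reach the theorem of [8] from there, one would verify the directional differentiability of the operator, prove that $S$ is Lipschitz, and pass from directional to Fréchet derivatives by compactness.

Here a single observation replaces these steps. The solutions $z(\theta)$ of the linearised equation span a space of dimension at most two. Their gradients are therefore bounded pointwise by $|\theta|$ times **one fixed $L^2$ function**. If we expand along $z(\theta)$, dominated convergence gives the Fréchet remainder estimate in all directions at once. We need no regularity theory, weak limits, resolvents or prior continuity of $S$.

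Two points in the statement of [8, Theorem 3.1] require care.

- The proof in [8] uses the existence and Lipschitz continuity of $h_\gamma'$, where $h_\gamma$ is the gradient of the smoothed norm. This is valid for the smoothing in [3, equation (9)], but not for the Huber function in [8, Definition 2.1]. We assume only that the derivative exists wherever the linearised equation evaluates it, up to a null set. This covers every differentiable smoothing at every parameter. For the Huber function itself, the unconditional statement is false (Example 4.1), and Theorem 4.1 says exactly when it holds.
- The domain of $S$ is written as $\mathbb R^2$ in [8], but solutions need not be unique for sufficiently negative weights (Remark 2.1). We work on an open set containing all admissible weights $\alpha\ge0$.

**Outline of the paper.** In Section 2 we state the learning problem and prove that it has a solution. Section 3 contains the proof of the main theorem and the optimality system. Section 4, on which the preceding proofs do not depend, treats the kink of the Huber gradient.

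## 2. Problem statement and existence analysis

### 2.1. Formal statement

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $f\in L^2(\Omega)$ and $\mu>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ inner products and norms, and use the Frobenius norm for matrices. Let $W$ be a closed subspace of $H^1(\Omega;\mathbb R^n)$, and equip $U=H^1(\Omega)\times W$ with the product Hilbert norm. For $u=(v,w)\in U$ set
$$
A_1u=Dv-w,\qquad A_2u=Ew=\tfrac12(Dw+Dw^\top).
$$
Then
$$
\|A_1u\|^2+\|A_2u\|^2\le 2\|u\|_U^2.\tag{2.1}
$$

The denoising model of [8] is
$$
\min_{u\in U}\ \frac12\|v-f\|^2+\frac\mu2\|u\|_U^2+\sum_{j=1}^2\alpha_j\int_\Omega|A_ju|_\gamma\,dx,\tag{2.2}
$$
where $|\cdot|_\gamma$ is a convex smoothing of the Euclidean norm. TGV² corresponds to $W=H^1(\Omega;\mathbb R^n)$. ICTV corresponds to the subspace of gradient fields, which is closed by Poincaré's inequality and on which $Ew=Dw$.

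We denote the gradient of $|\cdot|_\gamma$ by $h$, both for vectors and for matrices.

**Assumption 2.1.** The map $h$ is monotone and Lipschitz with constant $L>0$, and $|h|\le1$.

The Huber function equals $\frac\gamma2|g|^2$ for $|g|\le1/\gamma$ and $|g|-\frac1{2\gamma}$ otherwise. Its gradient
$$
h_\gamma(g)=\frac{\gamma g}{\max\{1,\gamma|g|\}}\tag{2.3}
$$
is the projection of $\gamma g$ onto the unit ball, so the assumption holds with $L=\gamma$. It also holds for $h(g)=\rho(|g|)g/|g|$ if $\rho:[0,\infty)\to[0,1]$ is nondecreasing, Lipschitz, $C^1$ and linear near zero. These maps are differentiable everywhere and include the smoothing in [3].

For test functions $\Psi=(\phi,\psi)\in U$ define
$$
b(u,\Psi)=\mu(u,\Psi)_U+(v,\phi).
$$
By convexity, for $\alpha\ge0$ problem (2.2) is equivalent to the state equation
$$
\langle T_\alpha(u),\Psi\rangle:=b(u,\Psi)-(f,\phi)+\sum_{j=1}^2\alpha_j\big(h(A_ju),A_j\Psi\big)=0\quad\text{for all }\Psi\in U.\tag{2.4}
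$$
We consider this equation for $\alpha$ in the open set
$$
P=\big(-\tfrac{\mu}{4L},\infty\big)^2\supset[0,\infty)^2.
$$

The cost $F:U\to\mathbb R$ may be any Fréchet differentiable functional. This includes both costs of [8]: the squared distance $\frac12\|v-f_0\|^2$ and the Huberised total variation of $v-f_0$, with $f_0\in BV(\Omega)$. For the latter, the singular part of $Df_0$ contributes a constant, and differentiability follows by integrating
$$
0\le|g+d|_\gamma-|g|_\gamma-h_\gamma(g)\cdot d\le\tfrac\gamma2|d|^2.
$$

### 2.2. Existence of an optimal solution

One standard lemma solves the state, linearised and adjoint equations. Its proof is Zarantonello's contraction argument [13].

**Lemma 2.1.** *Let $\alpha\in P$. For $j=1,2$, let $k_j(x,d)$ be measurable in $x$ and monotone and $L$-Lipschitz in $d$, with $k_j(\cdot,0)\in L^2$. Then the operator $T:U\to U^*$ given by*
$$
\langle Tu,\Psi\rangle=b(u,\Psi)+\sum_j\alpha_j\big(k_j(\cdot,A_ju),A_j\Psi\big)
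$$
*is bijective, and $\|u-y\|_U\le\frac2\mu\|Tu-Ty\|_{U^*}$ for all $u,y\in U$.*

*Proof.* We have
$$
0\le\big(k_j(\cdot,A_ju)-k_j(\cdot,A_jy),A_j(u-y)\big)\le L\|A_j(u-y)\|^2.
$$
Since $\alpha_j>-\mu/(4L)$, inequality (2.1) gives
$$
\langle Tu-Ty,u-y\rangle\ge\tfrac\mu2\|u-y\|_U^2.
$$
This proves the estimate and injectivity. Now identify $U^*$ with $U$, let $M>\mu/2$ be a Lipschitz constant of $T$, and put $\tau=\mu/(2M^2)$. For any $\ell\in U$, the map $y\mapsto y-\tau(Ty-\ell)$ has Lipschitz constant at most $(1-\mu^2/(4M^2))^{1/2}<1$. Its fixed point solves $Ty=\ell$. ∎

With $k_j=h$, the lemma shows that (2.4) has a unique solution $S(\alpha)$ for every $\alpha\in P$. Together with (2.1), it also bounds the error of any approximate solution $y\in U$ by its residual:
$$
\langle T_\alpha(y),\Psi\rangle=\sum_j(r_j,A_j\Psi)\ \text{ for all }\Psi\in U
\quad\Longrightarrow\quad
\|S(\alpha)-y\|_U\le\frac3\mu\sum_j\|r_j\|.\tag{2.5}
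$$

**Theorem 2.1** (cf. [8, Theorem 2.1]). *The operator $S:P\to U$ is Lipschitz. In particular, $F\circ S$ attains its minimum on every box $[0,\bar\alpha_1]\times[0,\bar\alpha_2]$.*

*Proof.* Apply (2.5) to $y=S(\alpha')$. The residuals are $r_j=(\alpha_j-\alpha_j')h(A_jy)$, so $\|r_j\|\le|\Omega|^{1/2}|\alpha_j-\alpha_j'|$. Hence $S$ is Lipschitz, and $F\circ S$ is continuous on the compact box. ∎

**Remark 2.1.** The set $P$ cannot be replaced by $\mathbb R^2$. Take $\Omega=(0,1)$, $f=0$, $\mu=\gamma=1$, $h=h_\gamma$ and $\alpha=(0,-1-\pi^{-2})$. Then $(v,w)=(0,\varepsilon\cos\pi x)$ solves the TGV² equation (2.4) for every $|\varepsilon|\le1/\pi$.

## 3. Lagrange multipliers

Throughout this section we fix $\alpha\in P$ and write $u=S(\alpha)$ and $g_j=A_ju$.

### 3.1. Differentiability of the solution operator

The following is the main theorem of [8], now for both TGV² and ICTV.

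**Theorem 3.1.** *Suppose that $h$ is differentiable at $g_j(x)$ for almost every $x\in\Omega$ and $j=1,2$. This holds for every $\alpha\in P$ if $h$ is differentiable. Then $S$ is Fréchet differentiable at $\alpha$, and $z=S'(\alpha)\theta$ is the unique solution in $U$ of*
$$
b(z,\Psi)+\sum_{j=1}^2\big(\alpha_jh'(g_j)A_jz+\theta_jh(g_j),\,A_j\Psi\big)=0\quad\text{for all }\Psi\in U.\tag{3.1}
$$

*Proof.* As a pointwise limit of difference quotients, $h'(g_j)$ is measurable, monotone and bounded by $L$. By Lemma 2.1, equation (3.1) has a unique solution $z(\theta)$, which is linear in $\theta\in\mathbb R^2$. Thus $d_j:=A_jz(\theta)=\theta_1A_jz(e_1)+\theta_2A_jz(e_2)$ satisfies
$$
|d_j(x)|\le|\theta|\,m_j(x),\qquad m_j:=|A_jz(e_1)|+|A_jz(e_2)|\in L^2(\Omega).\tag{3.2}
$$

Let $\alpha+\theta\in P$, and insert $u+z(\theta)$ into the state equation with parameter $\alpha+\theta$. Subtracting (2.4) and (3.1) leaves
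$$
\langle T_{\alpha+\theta}(u+z(\theta)),\Psi\rangle=\sum_j(r_j,A_j\Psi),
$$
where
$$
r_j=\alpha_j\big[h(g_j+d_j)-h(g_j)-h'(g_j)d_j\big]+\theta_j\big[h(g_j+d_j)-h(g_j)\big].\tag{3.3}
$$
Therefore, by (2.5),
$$
\frac{\|S(\alpha+\theta)-u-z(\theta)\|_U}{|\theta|}\le\frac3\mu\sum_j\Big\|\frac{r_j}{|\theta|}\Big\|.\tag{3.4}
$$
For almost every $x$, the bound (3.2) and the differentiability of $h$ at $g_j(x)$ give $r_j(x)/|\theta|\to0$ as $\theta\to0$. Moreover,
$$
|r_j|/|\theta|\le(2|\alpha_j|+1)L\,m_j\qquad\text{for }0<|\theta|\le1.
$$
By dominated convergence, the right-hand side of (3.4) tends to zero as $\theta\to0$. ∎

**Remark 3.1.** The proof uses neither the continuity of $h'$ nor any property of the $A_j$ other than linearity and boundedness. It applies to any finite number of weights. Finiteness is used in (3.2), so the argument does not give Fréchet differentiability with respect to spatially dependent weights.

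### 3.2. The adjoint equation

Under the hypothesis of Theorem 3.1, Lemma 2.1 also applies to the transposed matrices $h'(g_j)^\top$. Hence there is a unique $\Pi\in U$ such that
$$
b(\Pi,\Psi)+\sum_j\alpha_j\big(h'(g_j)^\top A_j\Pi,A_j\Psi\big)=-F'(u)\Psi\quad\text{for all }\Psi\in U.\tag{3.5}
$$
For the smoothings in Section 2.1, $h'$ is symmetric and the transpose may be omitted.

Test (3.5) with $z(\theta)$ and (3.1) with $\Pi$. Since $b$ is symmetric, subtraction gives the gradient formula
$$
(F\circ S)'(\alpha)\theta=F'(u)z(\theta)=\sum_j\theta_j\big(h(g_j),A_j\Pi\big).\tag{3.6}
$$

### 3.3. Optimality condition

We now recover [8, Theorem 3.2], with the fidelity term normalised as in (2.2).

**Theorem 3.2.** *Let $\alpha\ge0$ be a local solution of (1.1) at which the hypothesis of Theorem 3.1 holds. Then there exist $\Pi\in U$ and $\lambda_1,\lambda_2\in\mathbb R$ such that the state equation (2.4) and the adjoint equation (3.5) hold, together with*
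$$
\lambda_j=\int_\Omega h(A_ju)\cdot A_j\Pi\,dx,\qquad\lambda_j\ge0,\qquad\lambda_j\alpha_j=0\qquad(j=1,2).
$$

*Proof.* Define $\Pi$ by (3.5) and $\lambda_j$ by the displayed integral. By (3.6), $\lambda_j=\partial_j(F\circ S)(\alpha)$. At a local minimiser over $[0,\infty)^2$, this derivative is nonnegative, and it vanishes if $\alpha_j>0$. ∎

## 4. The Huber function without further smoothing

In this section $h=h_\gamma$ is given by (2.3). We fix $\alpha\ge0$ and again write $u=S(\alpha)$ and $g_j=A_ju$. The map $h$ is differentiable except on the sphere $|g|=1/\gamma$. Theorems 3.1 and 3.2 therefore apply whenever both sets
$$
K_j=\{x\in\Omega:|g_j(x)|=1/\gamma\}
$$
are null. Otherwise the coefficient $h'(g_j)$ in (3.1) and (3.5) is undefined on a set of positive measure.

### 4.1. Characterisation of differentiability

On $K_j$ put $\nu_j=\gamma g_j$. The one-sided directional derivative of $h$ there is
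$$
h'(g_j;d)=\gamma d-\gamma\max\{\nu_j\cdot d,0\}\,\nu_j.\tag{4.1}
$$
Outside $K_j$ we have $h'(g_j;d)=h'(g_j)d$. In both cases $d\mapsto h'(g_j;d)$ is monotone and $\gamma$-Lipschitz, being a limit of difference quotients. By Lemma 2.1, the equation
$$
b(z,\Psi)+\sum_j\big(\alpha_jh'(g_j;A_jz)+\theta_jh(g_j),\,A_j\Psi\big)=0\quad\text{for all }\Psi\in U\tag{4.2}
$$
has a unique solution $z(\theta)$. By uniqueness, $z(t\theta)=tz(\theta)$ for $t>0$.

**Theorem 4.1.**

1. *For every $\theta\in\mathbb R^2$, the quotient $(S(\alpha+t\theta)-u)/t$ converges to $z(\theta)$ in $U$ as $t\downarrow0$.*
2. *The operator $S$ is Fréchet differentiable at $\alpha$ if and only if*
$$
\alpha_j\,\nu_j\cdot A_jz(\theta)=0\quad\text{a.e. on }K_j,\quad\text{for }j=1,2\text{ and all }\theta\in\mathbb R^2.\tag{4.3}
$$
*In that case the conclusions of Theorems 3.1 and 3.2 hold with $h'(g_j)$ defined on $K_j$ as either one-sided Jacobian, $\gamma I$ or $\gamma(I-\nu_j\otimes\nu_j)$.*

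*Proof.* (1) The derivation of (3.3) and (3.4) used only the equation for $z$. Both remain valid with $h'(g_j;d_j)$ in place of $h'(g_j)d_j$. For the increment $t\theta$ we have $d_j=tA_jz(\theta)$. Thus $r_j/t\to0$ pointwise, and $|r_j|/t\le(2\alpha_j+|\theta|)\gamma|A_jz(\theta)|$ for $t\le1$. Dominated convergence proves the claim.

(2) If $S$ is differentiable at $\alpha$, then $z(-\theta)=-z(\theta)$. Adding the equations (4.2) for $\theta$ and $-\theta$ and using (4.1), we find
$$
\sum_j\alpha_j\gamma\int_{K_j}|\nu_j\cdot A_jz(\theta)|\,(\nu_j\cdot A_j\Psi)\,dx=0\quad\text{for all }\Psi\in U.
$$
Choose $\Psi=u$. Since $\gamma\,\nu_j\cdot A_ju=1$ on $K_j$ and $\alpha_j\ge0$, this gives (4.3).

Conversely, assume (4.3). Then $z(\theta)$ solves the linear equation (3.1) with either choice of Jacobian, so it is linear in $\theta$ and (3.2) holds. At points of $K_j$ and for $d\perp\nu_j$,
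$$
h(g_j+d)=\frac{\gamma(g_j+d)}{\sqrt{1+\gamma^2|d|^2}}=h(g_j)+\gamma d+O(|d|^2).
$$
Hence $r_j/|\theta|\to0$ almost everywhere on $K_j$ too, and the proofs in Section 3 apply unchanged. ∎

**Remark 4.1.** A Lipschitz map from an open subset of $\mathbb R^2$ to a Hilbert space is Fréchet differentiable almost everywhere (Rademacher's theorem; see [1, Chapter 6]). By Theorems 2.1 and 4.1, the conclusion of Theorem 3.1 therefore holds for almost every $\alpha\ge0$, with no assumption on the $K_j$.

At a local solution of (1.1) where (4.3) fails, we do not claim an adjoint system. There, Theorem 4.1(1) gives the necessary condition $F'(u)z(\theta)\ge0$ for all $\theta$ such that $\theta_j\ge0$ whenever $\alpha_j=0$.

### 4.2. A counterexample

Differentiability can fail for smooth data and strictly positive weights.

**Example 4.1.** Let $\Omega=(0,1)$, where TGV² and ICTV coincide, and let $\mu=\gamma=\alpha_2=1$. Choose $w\in C_c^\infty(0,1)$ with $|w'|\le1$ everywhere and $w'=1$ on a nonempty open interval $J$. Fix $\alpha_1>\max|w-2w''|$ and define
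$$
q=\frac{w-2w''}{\alpha_1},\qquad v(x)=\int_0^x(w+q)\,dt,\qquad f=2v-(v'+\alpha_1q)'.
$$
For $u=(v,w)$ we have $g_1=q$ and $g_2=w'$. Since $|q|<1$ and $|w'|\le1$, it follows that $h(g_j)=g_j$. The state equation becomes
$$
(2v-f,\phi)+(v'+\alpha_1q,\phi')=0,\qquad(w-\alpha_1q,\psi)+2(w',\psi')=0.
$$
Both identities hold by integration by parts, because $v'+\alpha_1q$ and $w'$ have compact support. Thus $u=S(\alpha)$, with $K_1=\emptyset$ and $K_2\supset J$.

Suppose that $S$ is Fréchet differentiable at $\alpha$, and write $z(e_1)=(y,s)$. By (4.3), $s$ is constant on $J$. Put $\sigma=\alpha_1(y'-s)+q$. Testing (4.2) with functions supported in $J$ gives
$$
(y'+\sigma)'=2y,\qquad\sigma=s\qquad\text{in distributions on }J.
$$
So $\sigma$ is constant and $y''=2y$ on $J$. On the other hand, $q'=1/\alpha_1$ on $J$, and differentiating the definition of $\sigma$ yields $y''=-\alpha_1^{-2}$. Then $y=y''/2$ is constant on $J$ although $y''\ne0$, a contradiction.

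The example extends to images on $(0,1)^2$ with data $f(x_1)$. If $(v,w)$ solves the one-dimensional problem for some parameter, then $\big(v(x_1),(w(x_1),0)\big)$ solves the two-dimensional one, as is seen by averaging test functions in $x_2$. The two-dimensional TGV² and ICTV solution operators therefore also fail to be differentiable at $\alpha$.

## Conclusion and Outlook

With finitely many weights, Fréchet differentiability of the smoothed TGV² and ICTV solution operators follows from strong monotonicity and dominated convergence. Higher integrability is unnecessary once the nonlinearity is expanded along the linearised solution. For the Huber function, condition (4.3) identifies the only obstruction. All our estimates depend on $\mu>0$, and passing to the limit $\mu\downarrow0$ would require a different argument.
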